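\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sparse Packing Equivalents for Periodic Scheduling Problems with Harmonic Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Periodic Scheduling, Harmonic Periods, Height-Divisible 2D Packing, Sparse Instances, Approximation Scheme.

\begin{abstract}
We study non-preemptive, strictly periodic scheduling of $n$ jobs on one machine, with harmonic periods and integer processing times. Grus, Hanen and Hanzálek showed that this problem is equivalent to a height-divisible 2D packing problem with one rectangle per job, in a bin whose width $w$ is the least period. We strengthen this equivalence in two ways. First, feasibility is exactly equivalent to packing a sparse instance. It has only $O(b\,w^2\log w)$ rectangles of each height below the full one, where $b$ is the ratio of the corresponding period to the preceding one. Second, if the machine may run faster by a factor $1+\varepsilon$, then $w$ can be replaced by $O(\varepsilon^{-2})$, both in this bound and as the width of the bin. As a result, for any number of harmonic periods, feasibility can be decided with $2^{O(w\log w)}n$ arithmetic operations. The least packing width, and hence the least machine speed, can be approximated within $1+\varepsilon$ with $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}n$ operations. To our knowledge, the best previous ratio was~$2$.
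\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

Time-triggered systems in cars and aircraft execute a table that is computed in advance and then repeated forever. Building this table is a Periodic Scheduling Problem ($PSP$). Two well-known cases are the static segment of the FlexRay bus \cite{luk} and the placement of control tasks on avionics processors \cite{eis}.

This paper considers the $PSP$ on one machine. Jobs cannot be interrupted, each job recurs at exactly its period, and the periods are harmonic, meaning that they form a chain under divisibility. Deciding feasibility is strongly NP-complete \cite{cai,korst}. It becomes polynomial when the processing times are harmonic as well \cite{korst,hanen26}.

The structure of harmonic schedules has been described by bin trees \cite{eis} and by rectangle packings. The packing view was introduced for powers of two in \cite{luk} and extended to all harmonic sets in \cite{hanen20,grus24}. The main theorem of \cite{grus24} matches feasible schedules with Height-Divisible 2D ($HD2D$) packings, and a second theorem there puts these packings in a canonical form. The equivalence was later applied to chains of tasks \cite{grus25}. In \cite{hanen26} it was applied to parallel machines and to the \emph{periodic makespan}, which is the width occupied by the packing.

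The known equivalence does not make an instance smaller. The bin is as wide as the least period $w$, its height $H$ is at least exponential in the number of periods, and a feasible instance can have of the order of $wH$ rectangles. We show that a much smaller family of rectangles decides feasibility. For example, when each period is twice the preceding one, $O(w^2\log w\log H)$ rectangles suffice.

Few approximation guarantees are known for this packing problem. The bound in \cite{hanen20} is the optimal width plus the largest processing time, which gives ratio $2$. Approximation algorithms are proposed as a research direction in \cite{hanen26}. When all period ratios equal two, $HD2D$ packing is the scheduling of parallel jobs on subcubes of a hypercube. There, list scheduling has a ratio close to $2$ \cite{chen}, and an approximation scheme is known for hypercubes of fixed dimension \cite{kop}. For minimizing the number of machines, \cite{eis} give a tight $2$-approximation, and asymptotic schemes when the number of periods is constant. The scheme for parallel jobs in \cite{jt} assumes polynomially many machines and does not produce height-divisible packings.

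Relative to this work, we contribute the following.
\begin{itemize}
\item We prove that the $PSP$ with harmonic periods is exactly equivalent, as a feasibility problem, to a \emph{sparse} $HD2D$ packing problem. The threshold in the underlying reduction rule cannot be lowered by more than a constant factor for all widths at once. See Section~\ref{sec:sparse}.
\item We prove that, up to a factor $1+\varepsilon$ in speed, the equivalence holds with integer widths and a bin of width $O(\varepsilon^{-2})$. The loss does not grow with the number of periods. See Section~\ref{sec:width}.
\item We derive an exact algorithm that is linear for fixed $w$, and an approximation scheme for the packing width that is linear for fixed $\varepsilon$. See Section~\ref{sec:alg}.
\end{itemize}

Several tools are borrowed. The tree of sub-bins comes from \cite{eis,grus24}. Merging equal items into a larger one is familiar from the Kraft inequality and from packing with divisible sizes \cite{cgj}. Here merging can destroy feasibility, and our key step, Lemma~\ref{lem:carry}, gives a condition under which it does not. Guessing the optimum, rounding long jobs and bundling short ones follow \cite{hs,alon}, and Lemma~\ref{lem:transfer} adapts the averaging argument of \cite{graham} to a tree. Section~\ref{sec:alg} uses the arc-flow model of \cite{carvalho} and a simple form of the halving technique for integer programs, see \cite{jr}.

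\section{PROBLEM DEFINITION}\label{sec:def}

An instance $I$ has jobs $J_1,\dots,J_n$. Job $J_i$ has a positive integer processing time $p_i$ and an integer period $T_{\alpha_i}$. The distinct periods are $T_0,\dots,T_{r-1}$, with $T_k=b_kT_{k-1}$ for integers $b_k\ge2$. We write
\[
w=T_0,\qquad B_k=T_k/w,\qquad H=B_{r-1},\qquad H_k=H/B_k ,
\]
and exclude the trivial case $w=1$.

A schedule at speed $\sigma$ gives each job a real start time $t_i$. The occurrences of $J_i$ are half-open intervals of length $p_i/\sigma$ that start at $t_i+jT_{\alpha_i}$, $j\in\mathbb Z$. The schedule is feasible if all occurrences are pairwise disjoint. The speed is $1$ unless stated otherwise.

A \emph{family} is a finite multiset of rectangles with positive widths and with heights in $\{H_0,\dots,H_{r-1}\}$. A rectangle of height $H_k$ has \emph{level} $k$. An $HD2D$ packing of width $W$ places the rectangles without overlap in a $W\times H$ bin, so that the vertical coordinate of each rectangle is a multiple of its height. It is \emph{canonical} if the heights met along each row do not increase from left to right. The family $\phi(I)$ has one rectangle of width $p_i$ and level $\alpha_i$ for each job $J_i$.

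A \emph{sub-bin} of level $k$ is a digit string $u=(d_1,\dots,d_k)$ with $0\le d_j<b_j$. Under the prefix relation the sub-bins form a tree, with $B_k$ nodes on level $k$. Put
\[
y(u)=\sum_{j=1}^k d_jH_j,\qquad v(u)=\sum_{j=1}^k d_jB_{j-1}.
\]
In the bin, $u$ stands for the rows in $[y(u),y(u)+H_k)$. In time, it stands for the windows $[jw,(j+1)w)$ with $j\equiv v(u)\pmod{B_k}$. Passing from $v(u)$ to $y(u)$ is the flip operation of \cite{grus24}. In both readings, two sub-bins meet exactly when they lie on a common root-to-leaf path.

An \emph{assignment} of a family $X$ maps each rectangle to a sub-bin of its own level. The \emph{load} of a sub-bin is the total width assigned to it and to its ancestors. The \emph{width} of an assignment is its largest load, and $w^*(X)$ is the least width of an assignment of $X$. We need the known equivalence in the following form, and include a proof for completeness.

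\begin{lemma}[\cite{hanen20,grus24}]\label{lem:known}
A family $X$ has an $HD2D$ packing of width $W$ if and only if $w^*(X)\le W$. Every assignment is realized by a canonical packing of the same width. An instance $I$ is feasible at speed $\sigma$ if and only if $w^*(\phi(I))\le\sigma w$.
\end{lemma}

\begin{proof}
In an $HD2D$ packing, the vertical extent of each rectangle is a sub-bin. The rectangles that meet one row have total width at most $W$, so this is an assignment of width at most $W$. Conversely, given an assignment, put the rectangles of each sub-bin side by side, starting at the load of its parent, or at $0$ for the root. Rectangles on a common path get disjoint horizontal extents, so we obtain a canonical packing.

Take a packing of $\phi(I)$ of width $\sigma w$, in which the rectangle of $J_i$ has horizontal coordinate $x_i$ and sub-bin $u_i$. Set $t_i=x_i/\sigma+v(u_i)w$. Each occurrence stays within one window. Two jobs that share a window also share a row, so they do not collide.

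Conversely, shift a feasible schedule so that a job of period $w$ starts at time $0$. No occurrence then has a multiple of $w$ in its interior. Each job therefore runs in the windows of one sub-bin of its level. Every leaf has load at most $\sigma w$, because its jobs run in a common window.
\end{proof}

Thus the least speed at which $I$ is feasible is $w^*(\phi(I))/w$. If $I$ is feasible at speed $1$, then $w^*(\phi(I))$ is its optimal periodic makespan in the sense of \cite{hanen26}.

Running times count arithmetic operations and comparisons on numbers of polynomial bit length. The indices $\alpha_i$ are part of the input.

\section{SPARSE 2D PACKING AND PERIODIC SCHEDULING}\label{sec:sparse}

We first construct the sparse family of an instance and state the equivalence. We then prove it by rearranging sub-bins. Finally, we examine how far its bounds can be improved.

\subsection{Sparse Packing Instance Associated with a $PSP$ Instance}

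For integers $1\le s\le W$, let
\[
K_s(W)=\left\lceil\frac{W(W+1)}{s}\right\rceil,\qquad
N(W)=\sum_{s=1}^{W}K_s(W)=O(W^2\log W).
\]
Consider a family with widths in $\{1,\dots,W\}$. Let $n_{k,s}$ be its number of rectangles of level $k$ and width $s$, and let $n_k=\sum_s n_{k,s}$.

\begin{definition}
A \emph{carry} at $(k,s)$, where $k\ge1$, replaces $b_k$ rectangles of level $k$ and width $s$ by one rectangle of level $k-1$ and width $s$. It is \emph{$W$-safe} if, before the replacement,
\begin{equation}\label{eq:safe}
n_{k,s}>(b_k-1)K_s(W).
\end{equation}
A family with widths in $\{1,\dots,W\}$ is \emph{$W$-sparse} if \eqref{eq:safe} fails for all $k\ge1$ and all $s$.
\end{definition}

Condition \eqref{eq:safe} implies $n_{k,s}\ge b_k$, so a safe carry can always be performed. A $W$-sparse family satisfies
\begin{equation}\label{eq:count}
n_k\le(b_k-1)N(W)\qquad(k\ge1).
\end{equation}
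Rectangles of level $0$ need no bound, since they span the bin and simply use up width.

Given a family $X$ with widths in $\{1,\dots,W\}$, treat the levels $k=r-1,\dots,1$ in this order, and perform $W$-safe carries on each level for as long as possible. The result is a $W$-sparse family, which we denote by $\psi_W(X)$. Each carry reduces the number of rectangles, so for $n$ rectangles this takes $O(n+rW)$ operations. For a scheduling instance we put $\psi(I)=\psi_w(\phi(I))$. Here we assume $p_i\le w$ for all $i$, since otherwise $I$ is infeasible.

Example: let $w=4$ and let all ratios equal $2$. Then $(K_1,\dots,K_4)=(20,10,7,5)$ and $N=42$. If the last level has $1000$ rectangles of width $2$, then $495$ carries leave $10$ of them. If the preceding level had no rectangle of that width, $243$ further carries leave $9$ there, and so on. In the end every level $k\ge1$ has at most $42$ rectangles, whatever the values of $n$ and $r$.

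\subsection{Regrouping and the Sparse Equivalence}

A sub-bin is \emph{split} if some rectangle is assigned to one of its proper descendants.

\begin{theorem}\label{thm:sparse}
Let $I$ be an instance with harmonic periods, least period $w$, and integer processing times at most $w$. For each $k\ge1$, the family $\psi(I)$ has at most $(b_k-1)N(w)$ rectangles of height $H_k$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $I$ has a feasible schedule.
\item[(b)] $\psi(I)$ has an $HD2D$ packing of width $w$.
\item[(c)] $\psi(I)$ has a canonical $HD2D$ packing of width $w$ with at most $N(w)$ split sub-bins on each level.
\end{enumerate}
Moreover, (a) and (b) remain equivalent if $\psi(I)$ is replaced by any family obtained from $\phi(I)$ by $w$-safe carries. Every packing of width $w$ of such a family yields a schedule by undoing the carries.
\end{theorem}

Performing no carry at all gives the feasibility equivalence of \cite{grus24}. After carries, the packings describe only some of the schedules, and the theorem says that these suffice. In (c), the rectangles use at most $1+N(w)(b_1+\dots+b_{r-1})$ sub-bins, whereas the bin has $b_1\cdots b_{r-1}$ rows.

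We need some notation for the proof. Fix an assignment. The \emph{inner span} of a sub-bin is the largest span of its children, or $0$ for a leaf. Its \emph{span} is its inner span plus the total width assigned to the sub-bin itself. The width of the assignment is the span of the root, and a sub-bin is split exactly when its inner span is positive. For $c>0$, let $D_k(c)$ be the number of sub-bins of level $k$ with span at least $c$. Let $E_k(c)$ be the number with inner span at least $c$.

All subtrees rooted on one level are isomorphic, so their contents can be permuted. The next lemma shows that sorting them does no harm.

\begin{lemma}\label{lem:regroup}
Let $k\ge1$. List the sub-bins of level $k$ in any order of non-increasing span, and cut the list into consecutive groups of size $b_k$. The contents of the subtrees rooted on level $k$ can be permuted so that each group becomes the set of children of one sub-bin and the width does not increase. Afterwards,
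\[
E_{k-1}(c)=\lceil D_k(c)/b_k\rceil\qquad\text{for all }c>0 .
\]
\end{lemma}

\begin{proof}
Number the sub-bins of level $k-1$ as $u_1,u_2,\dots$ so that their inner spans satisfy $a_1\ge a_2\ge\cdots$. A sub-bin of level $k$ with span greater than $a_j$ is a child of one of $u_1,\dots,u_{j-1}$. There are at most $(j-1)b_k$ such sub-bins, so every member of the $j$-th group has span at most $a_j$.

Move the $j$-th group under $u_j$, for every $j$. No inner span on level $k-1$ increases, and hence the span of the root does not increase. The first $D_k(c)$ entries of the list meet exactly $\lceil D_k(c)/b_k\rceil$ groups, which gives the formula.
\end{proof}

\begin{lemma}\label{lem:carry}
Let $X$ have widths in $\{1,\dots,W\}$, and let $X'$ be obtained from $X$ by a $W$-safe carry. Then $w^*(X)\le W$ if and only if $w^*(X')\le W$.
\end{lemma}

\begin{proof}
Let the carry be at $(k,s)$, and write $b=b_k$. In an $HD2D$ packing of $X'$, cut the new rectangle horizontally into $b$ equal slices. This gives an $HD2D$ packing of $X$ of the same width.

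For the converse, take an assignment of $X$ of width at most $W$. Call a sub-bin of level $k$ \emph{marked} if a rectangle of width $s$ is assigned to it. The span $c$ of a marked sub-bin lies in $\{1,\dots,W\}$, and at most $c/s$ rectangles of width $s$ are assigned to it. If each value of $c$ were the span of at most $2(b-1)$ marked sub-bins, we would have
\[
n_{k,s}\le 2(b-1)\sum_{c=1}^{W}\frac cs=(b-1)\frac{W(W+1)}{s},
\]
contrary to \eqref{eq:safe}. So some $2b-1$ marked sub-bins have the same span.

List the sub-bins of level $k$ by non-increasing span, with these $2b-1$ in consecutive positions. Any $2b-1$ consecutive positions contain a whole group of Lemma~\ref{lem:regroup}. After regrouping, the width is at most $W$, and some sub-bin $u$ of level $k-1$ has only marked children. Remove one rectangle of width $s$ from each child, and assign the new rectangle to $u$. The load of every leaf is unchanged, so $w^*(X')\le W$.
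\end{proof}

\begin{lemma}\label{lem:thin}
If $X$ is $W$-sparse and $w^*(X)\le W$, then $X$ has an assignment of width at most $W$ with at most $N(W)$ split sub-bins on each level.
\end{lemma}

\begin{proof}
Write $N=N(W)$. Spans are integers, so level $k$ has $E_k(1)$ split sub-bins. Start from an assignment of width at most $W$, and apply Lemma~\ref{lem:regroup} for $k=r-1,\dots,1$. Step $k$ moves whole subtrees rooted on level $k$, so it does not change $E_j$ for $j\ge k$.

We have $E_{r-1}(1)=0$. Suppose that $E_k(1)\le N$ before step $k$. A sub-bin with positive span is split or receives a rectangle. By \eqref{eq:count},
\[
D_k(1)\le E_k(1)+n_k\le N+(b_k-1)N=b_kN .
\]
After step $k$ we therefore have $E_{k-1}(1)=\lceil D_k(1)/b_k\rceil\le N$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
The bound on the number of rectangles is \eqref{eq:count}. By Lemma~\ref{lem:known}, (a) is equivalent to $w^*(\phi(I))\le w$. By Lemma~\ref{lem:carry}, each $w$-safe carry preserves this inequality in both directions. This proves the equivalence of (a) and (b) for every family so obtained. Slicing the carried rectangles, in reverse order of their creation, gives a packing of $\phi(I)$ and hence a schedule. Lemmas~\ref{lem:thin} and~\ref{lem:known} show that (b) implies (c), and the reverse implication is immediate.
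\end{proof}

\subsection{Sharpness of the Carry Threshold}

A carry below the threshold \eqref{eq:safe} can change the answer. Part (a) below shows that the threshold has the right order in both $b_k$ and $w$ when $s=w/3$, since $K_s(3s)=9s+3$. Part (b) shows that no threshold depending only on $b_k$ and the largest processing time is valid.

\begin{proposition}\label{prop:sharp}
In each of the following cases there is a feasible instance $I$ for which one carry of the indicated rectangles of $\phi(I)$ gives a family with no $HD2D$ packing of width $w$.
\begin{enumerate}
\item[(a)] For any $b\ge2$ and $s\ge3$: $w=3s$, $b_2=b$, and there are at least $(b-1)(s-1)$ rectangles of level $2$ and width $s$.
\item[(b)] For any $t\ge2$: $w=3t+2$, all ratios equal $2$, all widths are at most $3$, and there are $t$ rectangles of level $1$ and width $3$.
\end{enumerate}
\end{proposition}

\begin{proof}
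Both families below fill the bin completely, and a carry preserves area. So in any assignment of width at most $w$ after the carry, every leaf has load exactly $w$.

(a) Let $r=3$ and $b_1=s-1$. Level $0$ has one rectangle of width $1$. For each $j=1,\dots,s-1$, level $1$ has one rectangle of width $j$. For the same $j$, level $2$ has one rectangle of width $3s-1-j$ and $b-1$ pairs of rectangles of widths $s$ and $2s-1-j$. Using one sub-bin of level $1$ for each $j$ fills the bin.

Suppose that an assignment of width at most $w$ exists after the carry. On the leaf that receives the width $3s-1-j$, this rectangle and the one of level $0$ leave room $j<s$. All widths on level $2$ are at least $s$, so the parent of this leaf receives total width exactly $j$. The $s-1$ sub-bins of level $1$ thus receive the totals $1,\dots,s-1$. None of them can hold the new rectangle of width $s$, a contradiction.

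(b) Let $r=2t+2$ and $\rho_0=3t+1$. For $1\le k\le2t$, put $\rho_k=\rho_{k-1}-2$ if $k$ is odd and $\rho_k=\rho_{k-1}-1$ if $k$ is even. Then $\rho_{2t}=1$. Level $0$ has one rectangle of width $1$, and level $2t+1$ has two. Each level $k=1,\dots,2t$ has one rectangle of width $1$, one of width $2$, and $\lfloor\rho_{k-1}/3\rfloor$ of width $3$.

The \emph{gap} of a sub-bin is $w$ minus its load. The root has gap $\rho_0$. Given a sub-bin of level $k-1$ with gap $\rho_{k-1}$, fill one child with the rectangles of width $3$ and the rectangle of width $\rho_{k-1}\bmod3$. The other child takes the remaining rectangle and has gap $\rho_k$. The last level closes the final gap, so the bin is filled.

After the carry the root has load $4$, and its gap is $1$ modulo $3$. Suppose that an assignment of width at most $w$ exists. Call a sub-bin \emph{open} if its gap is not divisible by $3$. Each level $k\ge1$ has only two rectangles whose width is not divisible by $3$. The numbers $o_k$ of open sub-bins therefore satisfy $o_k\ge2o_{k-1}-2$. No leaf is open, so $o_k\le1$ for all $k$.

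Let $1\le k\le2t$, and suppose that level $k-1$ has exactly one open sub-bin, with gap congruent to $g\in\{1,2\}$. One of its children is not open, so it receives the rectangle of width $g$ and not that of width $3-g$. The latter goes to the second child, since otherwise both its receiver and the second child would be open. The second child is then open, with gap congruent to $3-g$. By induction, one path receives the widths $2,1,2,1,\dots$ on levels $1,\dots,2t$. Its load is at least $4+3t>w$, a contradiction.
\end{proof}

\section{EQUIVALENCE WITH A BIN OF BOUNDED WIDTH}\label{sec:width}

Theorem~\ref{thm:sparse} removes the dependence on the number of jobs. At an arbitrarily small cost in speed, we now remove the dependence on $w$ as well.

\begin{theorem}\label{thm:width}
Let $0<\varepsilon\le1/2$, $q=\lceil6/\varepsilon\rceil$ and $W=(q+1)(q+2)$. Let $x>0$ be rational, and let $X$ be a family of $n$ rectangles with rational widths at most $x$. With $O(n+rW)$ operations one can construct a $W$-sparse family $Z$, over the same set of heights, such that:
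\begin{enumerate}
\item[(a)] if $w^*(X)\le x$, then $Z$ has an $HD2D$ packing of width $W$;
\item[(b)] every $HD2D$ packing of $Z$ of width $W$ yields, with $O(n+r)$ operations, an $HD2D$ packing of $X$ of width at most $(1+\varepsilon)x$.
\end{enumerate}
In particular, let $X=\phi(I)$ and $x=w$, where all $p_i\le w$. If $I$ is feasible, then $Z$ can be packed in width $W$. If $Z$ can be packed in width $W$, then $I$ is feasible at speed $1+\varepsilon$.
\end{theorem}

A row can meet rectangles of all $r$ levels, so we cannot afford a separate rounding loss on each level. The following lemma replaces narrow rectangles on all levels at once and pays only one loss.

\begin{lemma}\label{lem:transfer}
Let $Y$ and $Y'$ be families whose rectangles of level $k$ have total widths $S_k$ and $S'_k$. Assume that all widths in $Y'$ are at most $p$, and that for some $\delta\ge0$,
\[
\sum_{j=0}^{k}\frac{S'_j}{B_j}\le\delta+\sum_{j=0}^{k}\frac{S_j}{B_j}\qquad(0\le k<r).
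\]
For every assignment of $Y$ with loads $f$, there is an assignment of $Y'$ with loads $f'$ such that $f'(u)\le f(u)+\delta+p$ for every sub-bin $u$.
\end{lemma}

\begin{proof}
Assign the rectangles of $Y'$ one at a time, by increasing level. Put each rectangle of level $k$ in a sub-bin $u$ of that level for which the current value of $f'(u)-f(u)$ is least.

The mean of $f$ over level $k$ is $\sum_{j\le k}S_j/B_j$. The current mean of $f'$ is at most $\sum_{j\le k}S'_j/B_j$. The least difference is therefore at most $\delta$ before the insertion and at most $\delta+p$ after it. This proves the bound for every sub-bin that receives a rectangle of $Y'$.

For any other sub-bin, $f'-f$ is at most its value at the parent, or at most $0$ in the case of the root. The bound follows by induction on the level.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:width}}
\begin{proof}
Scale the widths so that $x=q^2$. Call a rectangle \emph{narrow} if its width is less than $q$, and \emph{wide} otherwise. On each level, collect the narrow rectangles one by one, and close a \emph{bundle} as soon as its total width reaches $q$. We treat a bundle as one rectangle of that level, with width in $[q,2q)$. Each level is left with a \emph{remainder} of total width less than $q$.

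Let $\bar X$ consist of the wide rectangles and the bundles, with all widths rounded up to integers. These widths are at most $W$. Put $Z=\psi_W(\bar X)$. By Lemma~\ref{lem:carry}, $w^*(Z)\le W$ if and only if $w^*(\bar X)\le W$.

(a) Take an assignment of $X$ of width at most $q^2$, and keep the wide rectangles in their sub-bins. Apply Lemma~\ref{lem:transfer} with the narrow rectangles as $Y$, the bundles as $Y'$, $\delta=0$ and $p=2q$. This assigns the wide rectangles and the bundles with width at most $q^2+2q$. Each of them has width at least $q$, so a root-to-leaf path holds at most $q+2$ of them. Rounding thus adds at most $q+2$ to any load, and
\[
w^*(\bar X)\le q^2+3q+2=W .
\]

(b) Undo the carries to get a packing of $\bar X$. Put each wide rectangle, and the members of each bundle side by side, in the place of its rounded version.

It remains to pack the remainders. Append two strips of width $q$ to the bin. The first takes the remainder of level $0$. In the second, put the remainder of each level $k\ge1$ in the sub-bin $(0,\dots,0,1)$ with $k$ digits. None of these strings is a prefix of another, so these remainders occupy disjoint sets of rows. The total width is
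\[
W+2q=q^2+5q+2\le(1+6/q)\,q^2\le(1+\varepsilon)x .
\]

The statement about schedules follows from Lemma~\ref{lem:known}.
\end{proof}

\section{ALGORITHMS}\label{sec:alg}

A sparse family can be packed one level at a time, because only few sub-bins of a level contain smaller rectangles. This gives the following result.

\begin{theorem}\label{thm:alg}
Let the number of harmonic periods and their ratios be arbitrary.
\begin{enumerate}
\item[(a)] For an instance with $n$ jobs, integer processing times and least period $w$, one can find a feasible schedule, or decide that none exists, with $2^{O(w\log w)}n$ operations.
\item[(b)] For $0<\varepsilon\le1/2$ and a family $X$ of $n$ rectangles with rational widths, one can find an $HD2D$ packing of width at most $(1+\varepsilon)w^*(X)$ with $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}(n+r)$ operations. For $X=\phi(I)$ we have $r\le n$, and the packing gives a schedule at a speed at most $1+\varepsilon$ times the least feasible one.
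\end{enumerate}
\end{theorem}

\subsection{Packing a Sparse Family}

We begin with a standard way of solving small integer systems bit by bit.

\begin{lemma}\label{lem:ilp}
Let $A\in\{-1,0,1\}^{\mu\times\nu}$ and $\beta\in\mathbb Z^\mu$. Suppose that every non-negative integer solution of $A\xi=\beta$ has entries at most a given integer $M\ge1$. One can find such a solution, or decide that none exists, with $(2\nu+1)^{O(\mu)}\log(2M)$ operations.
\end{lemma}

\begin{proof}
The set $G=\{A\zeta:\zeta\in\{0,1\}^\nu\}$ lies in $[-\nu,\nu]^\mu$. Compute it, with one witness $\zeta$ for each element, by adding the columns of $A$ one at a time. Let
\[
V_0=\{\beta\},\qquad V_{j+1}=\{(\gamma-g)/2:\gamma\in V_j,\ g\in G\}\cap\mathbb Z^\mu .
\]
By induction on the binary digits, $V_j$ is the set of integer vectors of the form $(\beta-A\xi)/2^j$ with $\xi\in\{0,\dots,2^j-1\}^\nu$. A solution thus exists exactly when $0\in V_j$ for $j=\lceil\log_2(M+1)\rceil$, and the witnesses give its digits. Every element of $V_j$ is within $\nu$ of $\beta/2^j$ in each coordinate, so $|V_j|\le(2\nu+1)^\mu$.
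\end{proof}

\begin{lemma}\label{lem:dp}
Let $W\ge2$, and let $Z$ be a $W$-sparse family of at most $n$ rectangles. One can find an $HD2D$ packing of $Z$ of width $W$, or decide that none exists, with $2^{O(W\log W)}(n+r)$ operations.
\end{lemma}

\begin{proof}
Write $N=N(W)$ and set $b_0=1$. A \emph{profile} is a non-increasing map $F:\{1,\dots,W\}\to\{0,\dots,N\}$, extended by $F(W+1)=0$. It represents a collection of \emph{stacks}, of which $F(c)-F(c+1)$ have length $c$. There are at most $(N+1)^W=2^{O(W\log W)}$ profiles.

Appending a rectangle to a stack increases the length of the stack by the width of the rectangle. We write $F\to_kF'$ if the rectangles of level $k$ can be appended to the stacks of $F$, and to any number of new stacks of length $0$, so that:
\begin{itemize}
\item no stack is longer than $W$;
\item for each $c\ge1$, at most $b_kF'(c)$ stacks have length at least $c$.
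\end{itemize}
We claim that $w^*(Z)\le W$ if and only if there are profiles with
\begin{equation}\label{eq:path}
\mathbf 0=F_{r-1}\to_{r-1}F_{r-2}\to_{r-2}\cdots\to_1F_0\to_0F_{-1}=\mathbf 1,
\end{equation}
where $\mathbf 0$ and $\mathbf 1$ are constant maps.

Suppose that $w^*(Z)\le W$. Take the assignment of Lemma~\ref{lem:thin}, and let $F_k=E_k$ for $k\ge0$. These are profiles because $E_k(1)\le N$. Each sub-bin of level $k$ acts as a stack whose length grows from its inner span to its span. We have $D_k(c)\le b_kE_{k-1}(c)$ for $k\ge1$, and $D_0(c)\le1$. Hence \eqref{eq:path} holds.

Now suppose that \eqref{eq:path} holds. We treat $k=r-1,\dots,0$ with the following invariant. The rectangles of levels greater than $k$ are distributed among the stacks of $F_k$, and those of a stack of length $c$ can be assigned below one sub-bin of level $k$ with inner span at most $c$. This is trivial for $k=r-1$.

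Append the rectangles of level $k$ as in the relation $F_k\to_kF_{k-1}$. The contents of each stack now fit in one sub-bin of level $k$, with span at most the length of the stack. If $k=0$, at most one stack has positive length, and we are done. Otherwise, sort the stacks of positive length by non-increasing length and cut them into groups of size $b_k$, the last of which may be smaller. If the $j$-th group starts with length $c$, then $(j-1)b_k+1\le b_kF_{k-1}(c)$, so $j\le F_{k-1}(c)$. The $j$-th longest stack of $F_{k-1}$ therefore exists and has length at least $c$. Give it the $j$-th group, with each member in a different child. This restores the invariant and proves the claim.

It remains to test $F\to_kF'$. Let $M_k=n_k+N$, which bounds the number of stacks of positive length. We use non-negative integer variables $\xi_{c,s}$, for $c\ge0$, $s\ge1$ and $c+s\le W$, to count the rectangles of width $s$ appended at current length $c$. For $1\le c\le W$, the variable $z_c$ counts the stacks of final length $c$, and $e_c$ is a slack variable. The equations, for $1\le s,c\le W$, are
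\begin{align}
\sum_{c'}\xi_{c',s}&=n_{k,s},\label{eq:f1}\\
z_c+\sum_{s'}\xi_{c,s'}-\sum_{s'}\xi_{c-s',s'}&=F(c)-F(c+1),\label{eq:f2}\\
e_c+\sum_{c'\ge c}z_{c'}&=\min\{b_kF'(c),M_k\}.\label{eq:f3}
\end{align}
Every valid way of appending the rectangles gives a solution. Conversely, given a solution, append rectangles at the lengths $c=0,1,\dots,W$ in turn, using new stacks for $c=0$. By \eqref{eq:f2}, enough stacks of length $c\ge1$ are present when $c$ is reached, and exactly $z_c$ of them remain. By \eqref{eq:f1} all rectangles are used, and \eqref{eq:f3} gives the required bounds.

The system has $3W$ equations, $O(W^2)$ variables, and coefficients in $\{-1,0,1\}$. By \eqref{eq:f1} and \eqref{eq:f3}, all variables are at most $M_k$. Using Lemma~\ref{lem:ilp}, we test all pairs of profiles on all levels, and search for a sequence \eqref{eq:path}, with
\[
2^{O(W\log W)}\sum_{k=0}^{r-1}\log(2M_k)\le2^{O(W\log W)}(n+r)
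\]
operations. The construction above creates at most $M_k$ stacks on level $k$, and these can be sorted with $W$ buckets. The stacks form a tree with $O(n+rN)$ nodes. One pass from its root gives the horizontal coordinate of each rectangle and the values $y(u)$ and $v(u)$ of its sub-bin.
\end{proof}

\subsection{Exact Algorithm and Approximation Scheme}

\paragraph{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
(a) Reject the instance if some $p_i$ exceeds $w$. Otherwise, apply Lemma~\ref{lem:dp} to $\psi(I)$ with $W=w$. The answer is correct by Theorem~\ref{thm:sparse}. There are at most $n$ carries, so undoing them and computing the start times takes $O(n)$ operations. Finally, $r\le n$.

(b) Let $p$ be the largest width in $X$, and let $a=\sum_kS_k/B_k$, where $S_k$ is the total width on level $k$. Put $L=\max\{p,a\}$. In every assignment the mean load of a leaf is $a$, so $w^*(X)\ge L$. Lemma~\ref{lem:transfer}, with $Y$ empty, $Y'=X$ and $\delta=a$, gives $w^*(X)\le a+p\le2L$.

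Let $g=\lceil3/\varepsilon\rceil$ and $x_j=(1+j/g)L$ for $j=0,\dots,g$. For each $j$, construct the family of Theorem~\ref{thm:width} with $x=x_j$ and accuracy $1/g$, and apply Lemma~\ref{lem:dp} to it. By Theorem~\ref{thm:width}(a), a packing is found whenever $x_j\ge w^*(X)$. The least successful value therefore satisfies
\[
x_j\le w^*(X)+L/g\le(1+1/g)\,w^*(X).
\]
Theorem~\ref{thm:width}(b) gives a packing of $X$ of width at most $(1+1/g)^2w^*(X)\le(1+\varepsilon)w^*(X)$. Since $W=O(\varepsilon^{-2})$, the running time is as stated. The statement about speed follows from Lemma~\ref{lem:known}.
\end{proof}

The packing in (b) is a schedule at speed $1$ whenever its width is at most $w$. This cannot be guaranteed for every feasible instance unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the running times cannot be made polynomial in $w$ or in $1/\varepsilon$. Indeed, feasibility is strongly NP-complete \cite{cai}, and since $w^*(\phi(I))$ is an integer, any $\varepsilon<1/w$ would decide it.

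Part (b) allows levels without rectangles, so it covers two related problems. With all $b_k=2$, it is an approximation scheme for the makespan of parallel jobs on aligned subcubes of a hypercube whose dimension is part of the input. It also applies to the periodic makespan on $m$ machines in the model of \cite{hanen26}, where each job stays on one machine and no occurrence crosses a multiple of the common least period $w$. As observed there, stacking the $m$ bins gives a single bin of height $mH$. This adds one empty level, with ratio $m$, at the top of the tree.

\section{Conclusion}

We strengthened the equivalence between the single-machine $PSP$ with harmonic periods and $HD2D$ packing. Feasibility is decided exactly by a sparse family of rectangles, whose size on each level below the root is bounded in terms of the least period and one period ratio. Up to a factor $1+\varepsilon$ in speed, the least period can be replaced by $O(\varepsilon^{-2})$. These results give an exact algorithm and an approximation scheme that are linear in the number of jobs for fixed $w$ and fixed $\varepsilon$, respectively.

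The constants in both algorithms are large, and we have not evaluated them experimentally. Two questions remain open. One is whether feasibility is fixed-parameter tractable in the largest processing time; Proposition~\ref{prop:sharp}(b) shows that a carry threshold alone will not prove this. The other is whether the scheme extends to parallel machines on which each machine has its own least period, as in \cite{eis}.

\end{document}
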